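# Fair Allocation of Resources with Arbitrary Sizes and Costs: A Bicriteria Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*—Indivisible resources, each with a size and a cost, are to be divided among tasks with different demands. The objective is to minimize the largest ratio between a task's cost and its isolation cost, which is what it would pay if it were alone. Mukherjee et al. introduced this problem and gave a $2+O(\epsilon)$ approximation for unit sizes. We treat arbitrary sizes, costs and demands. For every fixed $\epsilon>0$, provided the demands can be met simultaneously, our deterministic polynomial algorithm gives each task at least a $1-\epsilon$ fraction of its demand, with a fairness ratio at most $1+\epsilon$ times the optimum for the full demands. Neither relaxation can be dropped unless P = NP, and running time $f(\epsilon)N^{O(1)}$ on inputs of length $N$ is impossible unless FPT = W[1]. The algorithm works for any cost budgets that are monotone in the demands. For unrestricted budgets, we show that no such scheme exists unless P = NP.**

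***Keywords*—Resource allocation, Approximation scheme, Mixed packing and covering, Dynamic programming**

## I. Introduction

A tenant who has a data center to itself reserves the cheapest set of machines that covers its demand. When tenants compete, some of them must accept costlier machines. Mukherjee et al. [15] proposed to spread this burden fairly, by minimizing the largest factor by which any tenant's cost exceeds its cost in isolation.

Their model lets resources differ in both size and cost, but their algorithms require unit sizes. For general sizes they showed that several natural linear programs have unbounded integrality gaps. In this paper we give a bicriteria approximation scheme for the general problem, together with hardness results that explain the form of its guarantee.

The choice of isolation costs as the benchmark is essential. A task with a larger demand never has a smaller isolation cost, and this monotonicity separates the problem from a version that has no approximation scheme.

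### A. Problem Definition and System Model

There is a set $\mathcal E$ of $n$ resources and a set $\mathcal P$ of tasks. Resource $i$ has size $s_i$ and cost $c_i$, and task $j$ has demand $D_j$. All numbers are positive rationals written in binary, and $N$ is the input length. An *allocation* gives disjoint sets $S_j\subseteq\mathcal E$ to the tasks. We write $s(S)$ and $c(S)$ for the total size and cost of a set $S$.

The *isolation cost* of task $j$ is $I_j=\min\{c(S):s(S)\ge D_j\}$. In the *fair allocation problem* we assume that some allocation meets all demands, and $\gamma^*$ is the least value of $\max_j c(S_j)/I_j$ over such allocations. An *$(\alpha,\beta)$-approximation* is an allocation with $s(S_j)\ge\alpha D_j$ and $c(S_j)\le\beta\gamma^*I_j$ for all $j$.

In the *budgeted problem*, each task also has a budget $B_j$. An allocation is *$\epsilon$-feasible* if $s(S_j)\ge(1-\epsilon)D_j$ and $c(S_j)\le(1+\epsilon)B_j$ for all $j$. It is *feasible* if this holds with $\epsilon=0$. The budgets are *agreeable* if $D_j<D_k$ implies $B_j\le B_k$.

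### B. Related Work

For unit sizes, Mukherjee et al. [15] prove strong NP-hardness and give a $(1,2+O(\epsilon))$-approximation. For arbitrary sizes, we know of no earlier polynomial algorithm with constant guarantees in both criteria.

Two cases of agreeable budgets have been studied separately. If the budgets never bind, the problem is machine covering on related machines, for which Azar and Epstein [1] give an approximation scheme. If all demands are equal, it is the bottleneck multiple knapsack problem. Chen et al. [7] approximate the latter within $\frac12-\epsilon$ for arbitrary capacities and $\frac23-\epsilon$ for equal capacities. They respect the capacities exactly, in which case beating $\frac23$ is NP-hard [6].

For pure packing problems with several attributes, Bonifaci and Wiese [5] give a scheme for a constant number of machine types. Bhaskara et al. [4] give a quasi-polynomial scheme for processing times of rank two, and rank three is APX-hard [8]. Our problem mixes packing with covering, and the number of task types is unbounded.

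We use several known ideas. Sweeping through geometric scales goes back to Hochbaum and Shmoys [10]. Splitting a unit-job schedule at the job with the latest deadline follows Baptiste [2]. Our final rounding is the forest rounding of [14], [3]. Varying the accuracy across the levels of a hierarchy is familiar from quantile sketches [12]. Our reductions use separated scales, as in [4], [8], and gadgets resembling those of constraint logic [9].

### C. Our Contributions

1) For every fixed $\epsilon>0$, we give a polynomial $(1-\epsilon,1+\epsilon)$-approximation for the fair allocation problem (Theorem 15).
2) More generally, for agreeable budgets and fixed $\epsilon$, we find an $\epsilon$-feasible allocation in polynomial time whenever a feasible one exists (Theorem 14).
3) For unrestricted budgets, this is NP-hard for some constant $\epsilon$ (Theorem 3).
4) In the fair allocation problem both relaxations are needed unless P = NP (Observation 1). The exponent of the running time must depend on $\epsilon$ unless FPT = W[1] (Theorem 4).

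The main difficulty is that one resource can be a large piece for one task and a tiny piece for another. Large pieces must be counted exactly, and there are too many resource types to remember a count for each. We show by exchange arguments that the resources *not* used as large pieces have a simple shape. After a small loss, the part of this shape that matters at any moment has a description of $O(\log N)$ bits. A dynamic program searches these descriptions while assigning the large pieces exactly.

### D. Organization of the Paper

Section II proves the hardness results. Section III arranges the tasks along a lattice path, and Section IV establishes the structural lemmas. Section V presents and analyzes the algorithm. Section VI concludes.

## II. Hardness

*Observation 1:* Unless P = NP, the fair allocation problem has no polynomial $(1,\beta)$-approximation for any constant $\beta\ge1$, and no polynomial $(\alpha,1)$-approximation for any $\alpha>2/3$.

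*Proof:* Take a Partition instance $a_1,\dots,a_m$ with sum $2A$. Create two tasks of demand $A$ and a resource of size and cost $a_i$ for each $i$. Add two spare resources of size $A$ and cost $(\beta+1)A$. If a partition exists, then $I_j=A$ and $\gamma^*=1$. A $(1,\beta)$-approximation then avoids the spares, so it is a partition.

For the second claim, the NP-hard instances of [15, Theorem 1] have unit sizes and demands equal to 3. Multiplying these demands by $\alpha>2/3$ does not weaken them. ■

The next two reductions share a gadget. A *token system* consists of pools of tokens and two kinds of clients:

- An *or-client* lists some pools and needs a token from one of them.
- A *fork* lists three pools $v_1,v_2,v_3$. It needs either a token from $v_1$, or a token from each of $v_2$ and $v_3$.

The system is *solvable* if all clients can be served with distinct tokens.

To encode a system, give each pool $v$ an integer *column* $x_v$ and positive numbers $c_v,\Delta_v$. The pools of one client must have distinct columns, and a fork must have $\Delta_{v_1}=2\Delta_{v_2}=2\Delta_{v_3}$. Create as many resources of size $16^{x_v}$ as there are clients listing $v$. Of these, one per token costs $c_v$, and the others cost $c_v+\Delta_v$. (No pool below has more tokens than clients.) A client listing the set $V$ becomes a task with
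$$D=\sum_{v\in V}16^{x_v},\qquad B=\sum_{v\in V}(c_v+\Delta_v)-\sigma,$$
where $\sigma=\min_{v\in V}\Delta_v$ for an or-client and $\sigma=\Delta_{v_1}$ for a fork.

Suppose a task receives one resource from each of its pools. If the tokens among them serve its client, it stays within budget. Otherwise it exceeds the budget by at least $\min_{v\in V}\Delta_v$. In particular, a solvable system has a feasible allocation.

*Lemma 2:* Suppose each task lists a set $J$ of columns with $\max J-\min J\le W$ and has demand $\sum_{x\in J}16^x$. Suppose the resources consist of one of size $16^x$ for each listing of $x$. If $\epsilon\le16^{-W-1}$, then every $\epsilon$-feasible allocation gives each task exactly one resource from each listed column, and nothing else.

*Proof:* Give a resource of size $16^x$ the price $4^x$. We claim that a set with price at most $\sum_{x\in J}4^x$ and size at least $\sum_{x\in J}16^x-\frac12 16^{\min J}$ has the stated form.

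Let $z=\max J$. The price is below $\frac43 4^z$, so no column above $z$ occurs. If column $z$ did not occur, the size would be below $4^{z-1}\cdot\frac43 4^z=16^z/3$, which is too small. Remove a resource of column $z$ and repeat with $J\setminus\{z\}$. At the end no price remains, which proves the claim.

Every task's set satisfies the size bound. Its price is therefore at least $\sum_{x\in J}4^x$, with equality only for the stated form. These lower bounds add up to the total price of all resources, so all of them are tight. ■

*Theorem 3:* Let $\epsilon_0=16^{-24}$. For unrestricted budgets, it is NP-hard to distinguish instances with a feasible allocation from instances with no $\epsilon_0$-feasible allocation.

*Proof:* Satisfiability is NP-hard when clauses have at most three literals and each variable occurs once negatively and twice positively (use the transformation of [16] and flip signs). Make each occurrence a pool with one token, and each clause an or-client. Make each variable a fork whose first pool is its negative occurrence. The system is solvable exactly when the formula is satisfiable. This remains true if a pool is replaced by a chain of one-token pools, with an or-client between consecutive pools.

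Number the original clients and place client $a$ in the grid cell $(a,a)$. Route a pool shared by $a$ and $b$ along row $a$ and then along grid column $b$. Replace it by a chain with one pool in each cell of the route. A cell contains at most six pools, which we index by $0,\dots,5$.

The pool with index $\iota$ in cell $(\xi,y)$ gets column $12\xi+6(y\bmod2)+\iota$ and $c_v=\Delta_v=10^y$. We double $\Delta_v$ for the first pool of each fork. The columns of one client are distinct, and Lemma 2 applies with $W=23$.

Consider an $\epsilon_0$-feasible allocation. Pools with the same column lie at least two rows apart. A task listing a pool in row $y$ has budget at most $90\cdot10^y$, so it receives no resource from row $y+2$ or above. By induction on the row within each column, the two clients of a pool receive exactly its two resources. An unserved client would exceed its budget by at least a $1/90$ fraction. Hence the system is solvable. ■

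*Theorem 4:* Unless FPT = W[1], no algorithm computes $(1-\epsilon,1+\epsilon)$-approximations for the fair allocation problem in time $f(\epsilon)N^{O(1)}$, with $f$ computable and the exponent independent of $\epsilon$.

*Proof:* Packing items $a_1,\dots,a_m$ into $k$ bins of capacity $C$, with all numbers in unary, is W[1]-hard in the parameter $k$ [11]. Let $T=\sum a_i\ge2$, and let item $i$ own $a_i$ consecutive steps among $1,\dots,T$. For each bin $b$ and step $t$, create a pool $A_{b,t}$ with $C$ tokens and pools $g_{b,t},g'_{b,t}$ with one token each. The clients are:

- a fork on $g_{b,t},g'_{b,t},A_{b,t}$;
- an or-client on $g'_{b,t},g_{b,t+1}$, whenever $t$ and $t+1$ have the same owner;
- $C$ or-clients on $A_{b,t},A_{b,t+1}$, for $t<T$;
- for each item, an or-client on $g_{1,t},\dots,g_{k,t}$, where $t$ is its first step.

If item $i$ takes its token in bin $b$, then all $a_i$ of its forks in that bin are forced to take $A$-tokens. Only $CT-C(T-1)=C$ such tokens are available to the forks of a bin. So a solution gives a packing.

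Conversely, given a packing, make these forced choices. Let all other forks take $g$, and the or-clients following them take $g'$. Let $z_t\le C$ count the $A$-tokens taken by forks of bin $b$ up to step $t$. Of the $C$ clients on $A_{b,t},A_{b,t+1}$, let exactly $z_t$ use the second pool. This serves everyone.

Encode the system with $c_v=1$, with $\Delta_v=2$ for the pools $g_{b,t}$, and with $\Delta_v=1$ otherwise. Raise every budget to $B=3k+5$ as follows: each group of identical clients lists one more private column, whose resources cost exactly the increase. Number all columns consecutively in order of their step. Lemma 2 then applies with $W=14k$.

Finally, add a resource of cost 1 whose size is twice the total size so far, and a task demanding that size. All isolation costs now equal 1, and the demands can be met simultaneously. Take $\epsilon=16^{-14k-1}$, so the new task must receive the new resource.

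If a packing exists, then $\gamma^*\le B$, and the output has all costs at most $B$, since they are integers and $\epsilon B<1$. Conversely, an output with all costs at most $B$ gives a packing by Lemma 2. ■

## III. Rounding and the Task Path

We now consider agreeable budgets, and may assume $|\mathcal P|\le n$. Fix $\epsilon\le1/100$ with $1/\epsilon$ an integer, and put $q=1+\epsilon$. From here on, constants in $O(\cdot)$ depend on $\epsilon$. Let $K$ be the least positive integer, and $\Lambda$ the least power of two, with
$$(2K+1)q^{-K}\le\epsilon,\qquad \Lambda\ge K,\qquad q^{\Lambda/2}\ge N/\epsilon.$$
Thus $K=O(1)$, and $2^{O(\Lambda)}$ is polynomial in $N$.

Round sizes and budgets up, and costs and demands down, to powers of $q$. A feasible instance stays feasible, and the budgets stay agreeable. Write $s_i=q^{x_i}$ and $c_i=q^{y_i}$. Resource $i$ has *type* $(x_i,y_i)$, *column* $x_i$, *row* $y_i$ and *ratio* $r_i=y_i-x_i$.

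**The path.** Because the budgets are agreeable, the points $(\log_qD_j,\log_qB_j)$ lie on one lattice path with unit steps to the right and up. Extend it at both ends to reach at least $4K$ beyond all types and task points, in both coordinates. Arrange that its number of points, $L=O(N)$, is a multiple of $\Lambda$. Denote its points by $(X_p,Y_p)$, indexed by the *position* $p=X_p+Y_p$, and put $\rho_p=Y_p-X_p$.

A type $(x,y)$ with $y\le Y_p$ is *large* at $p$ if $x>X_p-K$, and *small* at $p$ otherwise. The *entry* $e=e(i)$ is the last position at which $i$ is not small. So $i$ is small exactly at the positions after $e$. According to the step leaving $e$, resource $i$ is of one of two kinds:

- *Low:* $x_i=X_e-K+1$ and $y_i\le Y_e$. Its *offset* is $h_i=Y_e-y_i$.
- *High:* $y_i=Y_e+1$ and $x_i\le X_e-K$. Its offset is $h_i=X_e-K-x_i$.

High resources are never large. All low resources in column $x$ have the same entry $e_x$, the last position with $X_p=x+K-1$.

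**The hierarchy.** Cut the positions into *blocks* of length $\Lambda$, and halve each block recursively down to single positions. The resulting intervals are the *nodes*. Node $w$ has first position $f_w$ and length $\ell_w=\Lambda/2^{d_w}$, where $d_w$ is its depth.

Resource $i$ is *remote* if $h_i\ge4K\Lambda$, and its *home* is then the block containing $e(i)$. Otherwise its home is the shortest node $w\ni e(i)$ with $h_i<4K\ell_w$. In the latter case, $\ell_w\ge2$ implies $h_i\ge2K\ell_w$.

*Observation 5:*

(a) Let $i$ be non-remote with home $w$, and let $p\in w$. Then $|r_i-\rho_p|\le6K\ell_w$. If also $p>e(i)$, then $r_i\le\rho_p-K$ for low $i$, and $r_i>\rho_p+K$ for high $i$.

(b) Let $p>e(i)$. If $i$ is remote or $p>e(i)+\Lambda$, then $x_i\le X_p-\Lambda/2$ or $y_i\le Y_p-\Lambda/2$.

(c) If $i$ is remote, $p>e(i)$ and $x_i\ge X_p-\Lambda$, then $i$ is low and $r_i\le\rho_p-K$.

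*Proof:* We have $r_i-\rho_{e(i)}=K-1-h_i$ for low $i$, and $r_i-\rho_{e(i)}=K+1+h_i$ for high $i$. In (a), $|\rho_p-\rho_{e(i)}|<\ell_w$, and $p>e(i)$ forces $\ell_w\ge2$ and $h_i\ge2K\ell_w\ge2K+\ell_w-1$. This gives (a).

A remote resource that is small at $p$ has $y_i\le Y_p-4K\Lambda$ if low, and $x_i\le X_p-4K\Lambda$ if high. Also, $\Lambda$ steps increase one coordinate by at least $\Lambda/2$. These facts give (b) and (c). ■

**Trading.** Put $T_t=(X_t,Y_t-2K)$. Resource $i$ is *alive* at position $t$ if $x_i\ge X_t$ and $y_i\le Y_t-2K$. It is *tradable* if it is alive somewhere. A tradable resource is low, and is alive on an interval $[\alpha_i,\omega_i]$. Here $\omega_i\le e(i)$ is the last position with $X_t=x_i$.

To *trade* $i$ at a position $t$ in this interval is to treat it from then on as having type $T_t$. This can only lower its size and raise its cost.

Order the low resources by increasing column. Within a column, put the non-remote ones first, by decreasing row, and then the remote ones, by increasing row. Break ties arbitrarily. Call this order $\prec$, with ranks in $\{1,\dots,n\}$. Note that $\omega_i$ is nondecreasing along $\prec$.

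## IV. Structure of Near-Feasible Allocations

In this section we assume that a feasible allocation exists.

### A. Plans and Exchanges

If $(x,y)$ is large at $p$, its *clipped type* at $p$ is $(\min(x,X_p),\max(y,Y_p-2K))$.

*Definition 6:* A *plan* trades some resources and gives disjoint bundles to the tasks. For a task $j$ at position $p$ we require:

- **P1.** Each member, with its current type, is large or small at $p$. Traded members are large. Untraded tradable members are small.
- **P2.** Each small member $i$ has $r_i\le\rho_p+K$ and an *amount* $m_i\in[q^{-\Lambda}D_j,s_i]$. The amounts sum to at most $D_j$. The *class* of $i$ is $\max(r_i,\rho_p-K)$.
- **P3.** The amounts and the clipped sizes of the large members sum to at least $(1-2\epsilon)D_j$. The charges sum to at most $(1+\epsilon)B_j$.

Here a small member of class $r$ is charged $m_iq^r$. A large member of clipped type $(x,y)$ is charged $q^y$ if $y>Y_p-2K$, and nothing otherwise.

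A plan is obtained from a feasible allocation as follows. Delete the small members with $r_i>\rho_p+K$, whose total size is at most $q^{-K}D_j$. Choose amounts $m_i\le s_i$ with the largest total not exceeding $D_j$. Delete the members with $m_i<q^{-\Lambda}D_j$, losing at most $\epsilon D_j$. The charges are now at most $(1+q^{-K})B_j$. Finally, trade each tradable large member at the position of its interval nearest to $p$. It remains large and keeps its clipped type.

A plan is *minimal* if it minimizes
$$\Phi=\sum_{i\text{ traded}}\operatorname{rank}(i)\,(2n)^{-t(i)},$$
where $t(i)$ is the position of the trade.

*Lemma 7:* In a minimal plan, let $k$ be traded at $t$, and let $i\prec k$ be alive at $t$.

(a) If $i$ is traded, then $t(i)\le t$.

(b) If $i$ is not traded, then $k$ is not remote, $r_k>r_i$, and $x_k-x_i\le\Lambda$.

(c) If $i$ is not traded and has home $w$, then $|e(i)-(x_k+Y_t)|\le5K\ell_w$.

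*Proof:* (a) If $t(i)>t$, then $k$ is alive at $t(i)$, since $t(i)\le\omega_i\le\omega_k$. Exchanging the roles of $i$ and $k$ lowers $\Phi$.

(b) Trade $i$ at $t$ and let it take over the role of $k$. This frees $k$ and lowers $\Phi$ by at least $(2n)^{-t}$. By minimality, $i$ must have been a small member of the bundle of some task $j$, at a position $p>e(i)\ge t$. Note that $y_k\le Y_p-2K$.

Suppose $k$ is large at $p$. Then $x_k>x_i$, so $\omega_k>t$. Trade $k$ at $\min(p,\omega_k)>t$ and give it to $j$ in place of $i$. It is large, is charged nothing, and has clipped size above $m_i$. This adds at most $n(2n)^{-t-1}$ to $\Phi$, contradicting minimality.

So $k$ is small at $p$, and P2 gives $X_p-\Lambda\le x_i\le x_k\le X_p$. Suppose $r_k\le r_i$ or $k$ is remote. Then the class of $k$ at $p$ is at most that of $i$, using Observation 5(c) in the second case. Giving $k$ to $j$ with amount $m_i$ again contradicts minimality.

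(c) Since $i$ is low,
$$e(i)-(x_k+Y_t)=K-1-(x_k-x_i)+(Y_{e(i)}-Y_t).$$
Both bracketed terms on the right are nonnegative, so it suffices to bound each by $4K\ell_w$. If $i$ is not remote, (b) gives $x_k-x_i<y_k-y_i\le h_i$, and also $Y_{e(i)}-Y_t\le h_i$. If $i$ is remote, then $\ell_w=\Lambda$. Now (b) gives $x_k-x_i\le\Lambda$ and $Y_{e(i)}-Y_t\le Y_{e(k)}-y_k<4K\Lambda$. ■

### B. The Unspent Resources

A resource is *spent* if it is traded or is a large member of a bundle. Let $E_w$ be the set of low resources with home $w$.

A *list* is a subset of $E_w$ within one column, all remote or all non-remote, sorted in decreasing $\prec$ order. Ratios are nondecreasing along a non-remote list. A *listing* is a family of disjoint lists.

*Lemma 8:* For each node $w$ we can compute $2^{O(\ell_w)}$ listings, each with $O(\ell_w)$ lists, with the following property. In some minimal plan, for every $w$, the unspent resources of $E_w$ are a union of prefixes of the lists in one of these listings.

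*Proof:* Call a list *basic* if it consists of all non-remote resources of one type, all tradable remote resources of one column, or all non-tradable remote resources of one column.

In a tradable basic list, if $k$ is traded and $i\prec k$, then $i$ is alive at $t(k)$ and is traded by Lemma 7(b). So the unspent resources form a prefix.

In a non-tradable basic list, if $k$ is spent and $i\prec k$ is not, exchange their roles. They have equal sizes and entries, and $c_i\le c_k$. If $i$ was a small member, $k$ has the same class there, by equality of types or by Observation 5(c). The result is a plan with the same $\Phi$. After finitely many exchanges, the unspent resources form a prefix of every basic list.

Write $f=f_w$ and $\ell=\ell_w$. The remote resources of $E_w$ occupy $O(\ell)$ basic lists. So do the non-remote ones with $x_i<X_f$, which lie in fewer than $K$ columns. If $\ell=1$, all of $E_w$ occupies $O(1)$ basic lists.

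It remains to treat, for $\ell\ge2$, the set $Q$ of non-remote resources of $E_w$ with $x_i\ge X_f$. They satisfy $y_i\le Y_f+\ell-1-2K\ell\le Y_f-2K$, so all are alive at $f$. Define
$$\varphi(y)=\min\{r_k: k\in Q\text{ is traded},\ t(k)\le f,\ y_k\ge y\},$$
with $\min\emptyset=\infty$. This is a nondecreasing function on the $O(\ell)$ rows of $Q$, with $O(\ell)$ possible values. There are $2^{O(\ell)}$ candidates for it, and we build one listing for each. For the true $\varphi$, consider three cases.

*Case 1: $r_i>\varphi(y_i)$.* The resource $k$ attaining $\varphi(y_i)$ has $y_k\ge y_i$ and $r_k<r_i$, hence $x_k>x_i$. Also $i$ is alive at $t(k)$. By Lemma 7(b), $i$ is traded. We omit these resources from the listing.

*Case 2: $r_i=\varphi(y_i)$.* There is at most one such type per row, and we use its basic list.

*Case 3: $r_i<\varphi(y_i)$.* We form one list per column. If a member $k$ is traded, then $t(k)>f$. Every $i\prec k$ in its list is then alive at $t(k)$ and has $r_i\ge r_k$, so $i$ is traded. The unspent resources again form a prefix. ■

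### C. Shortening the Prefixes

Recording the prefix lengths exactly would take about $\log N$ bits per list, which is too many. The next lemma reduces this while only shortening prefixes, so that the spent resources are not disturbed.

Consider at most $\nu$ line segments. Each carries a nondecreasing step function, its *key*, with values in a common set of at most $\nu$ integers. For a vector $a$ of prefix lengths, let $F_a(r)$ be the total length of the parts of these prefixes with key at most $r$.

*Lemma 9:* Given $\mu>0$ and an integer $\Gamma\ge0$, we can enumerate $\binom{\nu+\Gamma}{\nu}2^{O(\nu)}$ vectors with the following property. If the nonzero values of $F_a$ lie in $[\mu,2^\Gamma\mu]$, then some enumerated $a'$ satisfies $a'\le a$ and $F_{a'}\ge(1-4\epsilon)F_a$.

*Proof:* For a key $r$, let $g(r)$ be the least integer $g\ge0$ with $F_a(r)\le2^g\mu$. A point belongs to *group* $g$ if its key has $g(r)=g$. At most $\nu$ groups occur, and the prefixes contain length at most $2^g\mu$ of group $g$.

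We will choose positive integers $\lambda_g$ and give group $g$ the weight $\lambda_g/(\epsilon2^g\mu)$ per unit length. The *tail* of a prefix is its final part of weight 1, or the whole prefix if it weighs less. The part of a tail in group $g$ depends only on the $\lambda_{g'}$ with $g'\ge g$.

Going from the highest group down, let $\lambda_g$ be the least positive integer for which the tails contain length at most $\epsilon2^g\mu$ of group $g$. It exists because the tails weigh at most $\nu$ in total.

If $\lambda_g>1$, then with $\lambda_g-1$ in its place the tails had weight more than $\lambda_g-1$ in group $g$. Increasing $\lambda_g$ does not decrease that weight. Hence $\sum_g(\lambda_g-1)\le\nu$. It follows that $\sum_g\lambda_g\le2\nu$, and that the prefixes weigh at most $2\nu/\epsilon$ in total.

Obtain $a'$ by rounding the weight of each prefix down to an integer. Only parts of tails are removed. So whenever $F_a(r)>0$,
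$$F_a(r)-F_{a'}(r)\le\sum_{g\le g(r)}\epsilon2^g\mu\le4\epsilon F_a(r).$$
The vector $a'$ is determined by the monotone function $g$, the integers $\lambda_g$, and the integer weights of the shortened prefixes. The first has at most $\binom{\nu+\Gamma}{\nu}$ choices. The other two are vectors of at most $\nu$ nonnegative integers with sum $O(\nu)$, and have $2^{O(\nu)}$ choices. ■

## V. The Approximation Scheme

### A. Description of the Constraint System

The algorithm solves a system of constraints on variables with small domains. Small pieces are treated as a fluid, and large pieces are counted exactly. The *range* of node $w$ is the interval $[q^{X_{f_w}-2\Lambda},q^{X_{f_w}+2\Lambda}]$.

**Labels.** Regard a list as a segment on which resource $i$ occupies length $s_i$. The *label* of $w$ consists of a listing from Lemma 8 and two numbers $a',b'$ per list, whose sum is at most the length of the list. These numbers are drawn from three families given by Lemma 9, applied with $\nu=O(\ell_w)$ and the range of $w$:

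- $a'$ on the non-remote lists, with ratios as keys;
- $b'$ on the non-remote lists, with entries as keys;
- $b'$ on the remote lists, with entries as keys.

On remote lists $a'=0$. Since $\Gamma=O(\Lambda)$, node $w$ has $2^{O(\ell_w(d_w+1))}$ labels. A resource is *reserved* if it overlaps the first $a'+b'$ units of its list in positive length.

**Profiles.** The *profile* of a quantity of fluid is the function that gives, for each integer $r$, its total mass of class at most $r$. Let $\mathrm{Far}_w$ be the profile of the first $a'$ units of the lists of $w$, together with all non-remote high resources with home $w$. Here ratios serve as classes.

Each node has three profile variables $\mathrm{Up}_w,\mathrm{Side}_w,\mathrm{Down}_w$. Their classes lie within $7K\ell_w$ of $\rho_{f_w}$. Their nonzero values are powers of $1+\eta_{d_w}$ in the range of $w$, where $\eta_d=\epsilon/(d+1)^2$. Each is a monotone sequence of length $O(\ell_w)$ over $O(\Lambda(d_w+1)^2)$ values, so it also has $2^{O(\ell_w(d_w+1))}$ choices.

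Let $w^-$ be the left sibling of $w$, or the previous block if $w$ is a block. Undefined terms are zero, and $\mathrm{Down}_w=0$ for blocks. We require, pointwise,

**C1.** $\mathrm{Up}_w+\mathrm{Side}_w\le\mathrm{Far}_w+\sum_{v\text{ child of }w}\mathrm{Up}_v$,

**C2.** $\sum_{v\text{ child of }w}\mathrm{Down}_v\le\mathrm{Down}_w+\mathrm{Side}_{w^-}$.

**Accounts.** Fluid whose class does not matter goes through *accounts*. There is one for each node, and one called $*$ for the interval of all positions, with $\ell_*=L$. The range of $*$ is the union of all ranges.

For a node $w$, the deposit $\mathrm{In}_w(e)$ is the sum of $b'$ over its non-remote lists with entry $e$. The deposit $\mathrm{In}_*(e)$ is the sum of $b'$ over the remote lists with entry $e$. If $e$ is the last position of a block $w$, it also includes the total mass of $\mathrm{Up}_{w^-}$.

For each account $u$ and position $p\in u$, variables $H_u(p)$ and $G_u(p)$ track cumulative deposits and withdrawals. They are zero at the first position of $u$. Their nonzero values are powers of $1+\epsilon/\ell_u$ in the range of $u$. At later positions we require

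**C3.** $G_u(p-1)\le G_u(p)\le H_u(p)\le H_u(p-1)+\mathrm{In}_u(p-1)$.

**Configurations.** Let $D=q^{X_p}$ and $B=q^{Y_p}$. A *configuration* at $p$ has a multiset of at most $\lceil q^K\rceil$ clipped types. It also has a mass for each class $r\in[\rho_p-K,\rho_p+K]$, which is a multiple of $q^{-K}D$, is at most $D$, and costs $q^r$ per unit. Its total size must be at least $(1-11\epsilon)D$, and its total cost at most $(1+2\epsilon)B$.

There are $O(1)$ configurations at $p$. Variables record how many tasks at $p$ use each one, and these numbers sum to the number of tasks at $p$. Let $\mathrm{Req}_p$ be the resulting total profile. We require, for all $r$,

**C4.** $\mathrm{Req}_p(r)\le\mathrm{Down}_p(r)+\mathrm{Side}_{p^-}(r)+\sum_{u\ni p}\big(G_u(p)-G_u(p-1)\big)$.

**Large pieces.** A lattice point $(x,y)$ has *index* $t=x+y+2K$ and *height* $X_t-x=y-(Y_t-2K)$. A step to the left or up never decreases the height. The *band* is the set of points of height between $0$ and $2K$.

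The points of height zero are the points $T_t$, and a resource is non-tradable exactly when its type has positive height. Every clipped type at $p$ lies in the band: use the first expression for the height if $t\le p$, and the second if $t\ge p$, for the upper bound, and the other expression for nonnegativity.

A variable $\tau_t\in\{0,\dots,n\}$ counts the trades at $t$. The *supply* of $T_t$ is $\tau_t$. The supply of any other band point is the number of unreserved low resources of that type. Each leftward or upward edge between band points carries a flow in $\{0,\dots,n\}$. We require

**C5.** At each band point $z$, the outflow plus the number of copies of $z$ in the tasks' configurations is at most the inflow plus the supply.

**C6.** Each position $t$ is assigned $\tau_t$ unreserved resources that are alive at $t$, and no resource is assigned twice.

Constraint C6 is the only one that links distant positions. To handle it, define a family $\mathcal Z$ of sets as follows. Choose a tradable resource $k$, a position $t$, and a label for every node $w$ within distance $5K\ell_w$ of $x_k+Y_t$. Take the resources $i\prec k$ that are alive at $t$ and reserved by these labels. We also put $\emptyset$ in $\mathcal Z$. Only $O(1)$ nodes of each depth are involved, and
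$$\sum_{d\ge0}\Lambda2^{-d}(d+1)=O(\Lambda).\tag{1}$$
So $\mathcal Z$ has polynomial size.

A solution of C1–C6 is *orderly* if, whenever $k$ is assigned to $t$:

- no $i\prec k$ that is alive at $t$ is assigned to a later position;
- the set of reserved $i\prec k$ that are alive at $t$ belongs to $\mathcal Z$.

### B. Existence of an Orderly Solution

*Lemma 10:* If a feasible allocation exists, then C1–C6 have an orderly solution.

*Proof:* Take the minimal plan and the listings of Lemma 8.

*Routing the amounts.* Let $i$ be a small member of a bundle at position $p$, with home $v$. Route its amount by the first applicable rule.

1) If $i$ is remote, deposit the amount in account $*$ at $e(i)$. Here $i$ is low, by Observation 5(c).
2) If $p\in v$, deposit it in account $v$ at $e(i)$. Here $i$ is low, by Observation 5(a).
3) If $p$ lies in the same block as $v$ or in the next one, there is a unique node $w\ni p$ with $v\subseteq w^-$. Send the amount with class $r_i$ through $\mathrm{Up}_u$ for $v\subseteq u\subsetneq w^-$, and through $\mathrm{Side}_{w^-}$. Then send it with class $\max(r_i,\rho_p-K)$ through $\mathrm{Down}_u$ for $p\in u\subsetneq w$.
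4) Otherwise, send it with class $r_i$ through $\mathrm{Up}_u$ for all nodes $u\supseteq v$. Deposit it in $*$ at the end of the next block.

Deposited amounts are withdrawn at $p$. We call the resulting profiles, deposits and withdrawals *true*. They satisfy the inequalities C1–C4, with $\mathrm{Far}_v$ replaced by the profile of the amounts that start at $v$ under rules 3 and 4, and $\mathrm{Req}_p$ by the profile of the amounts used at $p$. Their classes are admissible by Observation 5(a).

Any nonzero true quantity at $w$ sums amounts of resources that enter by the end of $w$ and are used at or after $f_w$. By P2 it lies in $[q^{X_{f_w}-\Lambda},nq^{X_{f_w}+\Lambda}]$. Every profile or account value chosen below is between half of a true quantity and that quantity, so it is zero or in range.

*Labels.* For each list, let $a$ be the total amount of its members under rules 3 and 4, and $b$ the total under rules 1 and 2. Then $a+b$ is at most the length of the unspent prefix. Ratios are nondecreasing along a non-remote list, so the profile of its first $a$ units is at least the true profile of those amounts. Its nonzero values are in range, since resources of $E_w$ have size at least $q^{X_{f_w}-K}$.

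Choose $a'\le a$ and $b'\le b$ by Lemma 9. All reserved resources are then unspent. Moreover, $\mathrm{Far}_w$ and the cumulative deposits from lists are at least $\theta=1-4\epsilon$ times their true values.

*Profiles.* Put $\pi_d=\prod_{d'\ge d}(1+\eta_{d'})^{-1}$, so $\pi_0\ge1-2\epsilon$. At depth $d$, multiply the true Up and Side profiles by $\theta\pi_{d+1}$ and round their values down to powers of $1+\eta_d$. The results are at least $\theta\pi_d$ times the true profiles, so C1 holds.

Multiply the true Down profiles at depth $d$ by $\theta\pi_0^2/\pi_d$ and round likewise. The results are at least $\theta\pi_0^2/\pi_{d+1}$ times the true profiles. This factor is at most $\theta\pi_0$, which every Side profile retains, so C2 holds. Every profile retains a factor of at least $1-8\epsilon$.

*Accounts.* Cumulative deposits are at least $\theta\pi_0\ge1-6\epsilon$ times the true ones. Obtain $H_u$ by adding each deposit and rounding down. It is at least $1-7\epsilon$ times the true cumulative deposits.

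Obtain $G_u$ by adding $1-8\epsilon$ times each true withdrawal and rounding up. It is at most $(1+\epsilon/\ell_u)^{\ell_u}(1-8\epsilon)\le1-7\epsilon$ times the true cumulative withdrawals. Thus C3 holds.

*Configurations.* If a bundle has more than $\lceil q^K\rceil$ large members, keep only that many, since they already cover the demand. Use their clipped types. The uncharged ones cost at most $\lceil q^K\rceil q^{-2K}B_j\le\epsilon B_j$.

Multiply the amount in each class by $1-8\epsilon$, and round down to a multiple of $q^{-K}D_j$. The rounding loses at most $\epsilon D_j$. By P3 we obtain a configuration, and C4 holds.

*Large pieces.* Use the trades of the plan for C6. Route each kept large member from its current type to its clipped type by steps to the left and up. The route stays in the band, and spent resources are unreserved, so C5 holds. The solution is orderly by Lemma 7(a) and (c). ■

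### C. Finding a Solution

*Lemma 11:* In polynomial time we can build a layered directed graph, with one layer per position, whose paths through all layers are exactly the solutions of C1–C5. A vertex of layer $p$ determines $\tau_p$ and the reserved tradable resources with $\omega_i=p$.

*Proof:* We declare each variable *active* on an interval of positions.

The label and profiles of $w$ are active within distance $\ell_w$ of $w$. They are also active at every $p$ with $x\le X_p\le x+2K$ for some column $x$ with $e_x\in w$. Each of these additional intervals contains $e_x$, so the union is an interval.

Every other variable belongs to a position, where a flow belongs to the index of the start of its edge. It is active within distance $2K$ of that position.

The variables of each constraint are active together at some position:

- For C1 and C2, take the last position of the left child of $w$, or $w$ itself if it is a leaf.
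- For C3 take $p-1$, and for C4 take $p$.
- For C5 take the index $t$ of $z=(x,y)$. Only configurations within distance $2K$ of $t$ can contain $z$. The label determining its supply is active because $x\le X_t\le x+2K$.

At any position, $O(1)$ nodes of each depth are active. By (1), their variables take $O(\Lambda)$ bits. The node accounts take $O(\log^2\Lambda)$ bits. The remaining $O(1)$ variables take $O(\log N)$ bits each.

Let the vertices of layer $p$ be the assignments to the active variables that satisfy all constraints among them. There are polynomially many. Join vertices of consecutive layers when they agree on their shared variables. Since each variable is active on an interval, the paths are exactly the solutions.

Finally, $\omega_i=p$ implies $x_i=X_p$, so the label of the home of $i$ is active at $p$. ■

*Lemma 12:* If an orderly solution exists, some solution of C1–C6 can be found in polynomial time.

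*Proof:* Replace each vertex of layer $p$ by a path. The path starts with $\tau_p$ *trade edges*, each accepting any resource alive at $p$. It continues with one *reservation edge* for each reserved tradable resource with $\omega_i=p$, in increasing $\prec$ order, accepting only that resource. The original edges are *idle*. Attach a source and a sink by idle edges.

A *run* is a path together with distinct accepted resources on its non-idle edges. A run from the source to the sink is exactly a solution of C1–C6.

*The dynamic program.* Let $\mathcal Q$ consist of $\emptyset$ and all sets $\{i\text{ tradable}:\alpha_i\le t\}\setminus Z$, for a position $t$ and $Z\in\mathcal Z$. Let $\mathcal A$ consist of all sets
$$(P'\setminus P)\cap\{i:\operatorname{rank}(i)\le\kappa\},\qquad P,P'\in\mathcal Q,\quad 0\le\kappa\le n.$$
For vertices $u,v$ and $A\in\mathcal A$, mark the triple $(u,v,A)$ in either of two cases:

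- There is a path of idle edges, possibly empty, from $u$ to $v$.
- There are an edge $(u',v')$ accepting a resource $k$, and marked triples $(u,u',A_1)$ and $(v',v,A_2)$, such that $A_1$, $A_2$ and $\{k\}$ are disjoint subsets of $A$.

Repeat until nothing changes. This takes polynomial time. By induction, every marked triple yields a run from $u$ to $v$ using only resources of $A$. It remains to show that some source-to-sink triple is marked.

*Completeness.* Take the run of an orderly solution, with the trades at each position in increasing $\prec$ order. Number its non-idle edges $1,\dots,M$, and let edge $a$ use resource $k_a$ at position $t_a$. For a trade edge, let $Z_a\in\mathcal Z$ be the set of reserved $i\prec k_a$ alive at $t_a$. For a reservation edge, let $Z_a=\emptyset$. Put $P_a=\{i:\alpha_i\le t_a\}\setminus Z_a$. For tradable $i\prec k_a$ we claim:

(†) If the run uses $i$, then $i\in P_a$ exactly when $i$ is used before edge $a$. Otherwise, $i\in P_a$ exactly when $\alpha_i\le t_a$.

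Indeed, all members of $Z_a$ are used after edge $a$. So we need only show that a resource $i\prec k_a$ with $\alpha_i\le t_a$ that is used after edge $a$ lies in $Z_a$. Such an $i$ is alive at $t_a$. If $a$ is a trade edge, orderliness and the order of the trades prevent $i$ from being traded later. So $i$ is reserved and lies in $Z_a$. If $a$ is a reservation edge, then $\omega_i\le\omega_{k_a}=t_a$, and the order of the edges shows that no such $i$ exists. This proves (†).

Treat the source and the sink as edges $0$ and $M+1$, with resources of rank $n+1$. Let $P_0=\emptyset$, and let $P_{M+1}$ be the set of all tradable resources. Suppose $a<b$, the ranks at $a$ and $b$ exceed $\kappa$, and the ranks strictly between them do not. Put
$$A(a,b,\kappa)=(P_b\setminus P_a)\cap\{i:\operatorname{rank}(i)\le\kappa\}.$$
We show by induction on $b-a$ that the triple formed by the end of edge $a$, the start of edge $b$ and $A(a,b,\kappa)$ is marked.

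If $b=a+1$, the path between them is idle. Otherwise, let $m$ be the edge strictly between them whose resource has the largest rank, and let $\kappa'=\operatorname{rank}(k_m)-1$. By (†), $k_m\in P_b\setminus P_a$, and $P_a\subseteq P_m\subseteq P_b$ among resources of rank at most $\kappa'$. Hence $A(a,m,\kappa')$, $A(m,b,\kappa')$ and $\{k_m\}$ are disjoint subsets of $A(a,b,\kappa)$, and the second rule applies.

Taking $a=0$, $b=M+1$ and $\kappa=n$ completes the proof. ■

### D. Loss Incurred due to Rounding

*Lemma 13:* From any solution of C1–C6 we can compute, in polynomial time, a $15\epsilon$-feasible allocation of the original instance.

*Proof:* Give each task a configuration according to the recorded numbers. Decompose the integral flow of C5 into paths, using the resources of C6 as the supplies at the points $T_t$. Each clipped type in a task's configuration thus receives its own unreserved low resource, of at least that size and at most that cost.

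The fluid comes from the reserved and the high resources, so it does not conflict with this choice. If two profiles satisfy $F\le F'$, then matching mass in increasing order of class supplies each unit of $F$ from a unit of $F'$ of no larger class. Apply this to C1, C2 and C4, treating withdrawals as having class $-\infty$. By C3, withdrawals can be supplied from earlier deposits.

We obtain a fractional assignment that uses at most $s_i$ of each resource $i$. Suppose $i$ contributes to class $r$ of a task at position $p$. Then $p>e(i)$, so $i$ is small at $p$. There are three possibilities:

- The fluid passed through no account. Then $r_i\le r$.
- It passed through a node account. Then $r_i\le\rho_p-K\le r$ by Observation 5(a).
- It passed through account $*$. Then Observation 5(b) applies.

Form the bipartite graph of this assignment, between resources and pairs $(j,r)$. Shift mass around cycles, preserving the total at every vertex, until the support is a forest. Root each tree at a pair, and give each resource to its parent.

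A pair with mass $m$ loses only the contribution of its own parent. It therefore holds size at least $m-q^{-K}D_j$. Discard its resources one at a time until their size is at most $m$. The lower bound still holds. Over all $2K+1$ classes, task $j$ loses at most $\epsilon D_j$.

The resources of the pair with $r_i\le r$ cost at most $mq^r$. Every other resource has size at most $\epsilon D_j/n$ or cost at most $\epsilon B_j/n$, by Observation 5(b). Discard those of the first kind and keep the rest.

Task $j$ now has size at least $(1-13\epsilon)D_j$ and cost at most $(1+3\epsilon)B_j$. Undoing the rounding of Section III costs a factor $q^2$ in each bound, which gives a $15\epsilon$-feasible allocation. ■

### E. Approximation Ratio of the Scheme

*Theorem 14:* For every fixed $\epsilon>0$ there is a deterministic polynomial algorithm that, given an instance with agreeable budgets, either finds an $\epsilon$-feasible allocation or correctly reports that no feasible allocation exists.

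*Proof:* Run the algorithm of Lemma 12 with accuracy at most $\epsilon/15$. If it finds a solution, apply Lemma 13. Otherwise there is no feasible allocation, by Lemma 10. ■

*Theorem 15:* For every fixed $\epsilon>0$, the fair allocation problem with arbitrary sizes, costs and demands has a deterministic polynomial $(1-\epsilon,1+\epsilon)$-approximation.

*Proof:* The minimization knapsack problem has a fully polynomial approximation scheme [13]. Use it to compute $\tilde I_j\in[I_j,(1+\epsilon)I_j]$, and put $\hat I_j=\min\{\tilde I_k:D_k\ge D_j\}$. Isolation costs are monotone in the demand, so $\hat I_j\in[I_j,(1+\epsilon)I_j]$. For every $\gamma$, the budgets $\gamma\hat I_j$ are agreeable.

Apply Theorem 14 with $\gamma=1,1+\epsilon,(1+\epsilon)^2,\dots$ and return the first allocation found. The instance is feasible once $\gamma\ge\gamma^*$. Since $1\le\gamma^*\le c(\mathcal E)/\min_ic_i$, we stop after polynomially many trials with $\gamma\le(1+\epsilon)\gamma^*$.

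Each task receives size at least $(1-\epsilon)D_j$ at cost at most $(1+\epsilon)^3\gamma^*I_j$. Rescaling $\epsilon$ proves the theorem. ■

In the bottleneck multiple knapsack problem, items with positive profits and weights are packed into knapsacks of given capacities, so as to maximize the least profit of a knapsack.

*Corollary 16:* For every fixed $\epsilon>0$ and arbitrary capacities, one can in polynomial time give every knapsack at least $1-\epsilon$ times the optimal bottleneck profit, exceeding each capacity by a factor of at most $1+\epsilon$.

*Proof:* Use profits as sizes, weights as costs and capacities as budgets. With a common demand, any budgets are agreeable. Try a geometric sequence of demands from the least item profit to the total profit, keep the largest for which Theorem 14 returns an allocation, and rescale $\epsilon$. If none succeeds, the optimum is zero. ■

## VI. Concluding Remarks

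Fairness relative to isolation costs can be approximated arbitrarily well for resources of arbitrary sizes and costs, once each demand may fall short by an arbitrarily small fraction. Under the stated complexity assumptions, the shortfall cannot be removed, the monotone budgets cannot be replaced by arbitrary ones, and the exponent of the running time must depend on $\epsilon$.

We have not optimized that exponent, and the scheme is not practical as it stands. Its best possible growth remains open, as do the best bicriteria factors for unrestricted budgets.
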